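# Binary Alignment Spectral Elimination (BASE)

Claude

*Autonomous unpublished manuscript*

## Superlinear Gradient Descent from One Bit per Step, at the Optimal Rate

**Abstract**

We show that one bit of path geometry per iteration makes plain gradient descent superlinear in every dimension. The bit is the sign of the inner product of two successive gradients. Our rule, BASE, chooses a scalar step size from these signs and uses no other information about the run. Near a nondegenerate minimizer of a smooth, possibly nonconvex function, it reaches accuracy $\varepsilon$ in $O(r\sqrt{\log(1/\varepsilon)})$ steps as $\varepsilon\to0$. Here $r\le d$ is the number of distinct Hessian eigenvalues, and the leading constant is absolute. We prove a matching lower bound. On almost every quadratic, any gradient or momentum method whose scalar coefficients are chosen from $b$ bits per step needs $(1-o(1))\,d\sqrt{\log_2(1/\varepsilon)/b}$ steps, even if the bits are chosen with full knowledge of the objective. The alignment sign is therefore the best possible bit, up to a constant factor. Block or full matrix preconditioners chosen from finitely many bits per step cannot improve the dependence on $\varepsilon$.

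**Keywords:** gradient descent; gradient alignment; adaptive step sizes; superlinear convergence; quantized feedback; lower bounds.

## 1 Introduction

Many optimizers try to obtain the benefits of curvature information from a few inner products along the path. The cheapest such signal is whether the new gradient agrees with the previous one. It is normally used to decide whether the step should grow or shrink. Superlinear convergence has instead been obtained from Hessian approximations, conjugate directions, or real valued spectral estimates. This leaves open how much information fast convergence actually requires.

The HEGA optimizer of Graia [13] gives the question a concrete form. It adjusts its step using the cosine of successive gradients and a scalar secant curvature. Its discussion suggests that quadratic contraction in several directions needs block structure or richer secant information, and poses the problem of making that connection precise. We determine what finitely many bits per step can achieve, and find that the sign of the cosine already achieves it.

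The method we analyze is

$$x_{t+1}=x_t-h_t\nabla f(x_t),$$

where the positive number $h_t$ is computed from the earlier signs of $\langle\nabla f(x_{s+1}),\nabla f(x_s)\rangle$ and one random seed. The rule is given the dimension and an interval containing the Hessian spectrum. It never sees a function value, a gradient norm, or the size of an inner product. Nevertheless its error is eventually at most $2^{-ct^2/d^2}$, with an absolute constant $c>0$.

The rate has a simple explanation. In $t$ steps one can learn about $t/d$ digits of each eigenvalue. Each eigenvalue can then be used as a reciprocal step about $t/d$ times, and every use gains that many digits in its eigenspace. Our lower bound shows that no scalar rule can beat this accounting.

The difficulty is to learn the digits from signs. A step that compares its reciprocal with an eigenvalue at high precision almost erases the component being measured, and later signs then describe other components. BASE avoids this by holding two components in balance and measuring them with steps that erase neither.

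In summary, we prove the following.

- Alignment signs give the local rate $2^{-\Omega(t^2/r^2)}$, independently of the condition number (Theorem 10). Variants converge from every starting point under strong convexity (Corollary 11).
- The rate is optimal in both $t$ and $d$ among scalar rules with one bit per step. No preconditioner structure improves the exponent of $t$ (Theorem 12).
- The two unquantized signals of [13] give quadratic contraction in all directions every $4d$ scalar steps (Proposition 13).

For multistep quadratic contraction, block structure is thus unnecessary, while an unbounded number of bits per step is necessary.

## 2 Related Work

Step control by signs goes back to Kesten [14], whose rule was extended to inner products of successive gradients by Delyon and Juditsky [9]. Rprop applies a related test to each coordinate [21]. Hypergradient methods use the value of the inner product. Chu, Gao, Ye, and Udell [6] prove local superlinear convergence for such a method when its set of candidate preconditioners contains the inverse Hessian, which in general requires matrix steps.

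Scalar steps with real valued feedback can be superlinear. The Barzilai–Borwein method has this behavior on two dimensional quadratics [3], but Li, Jiang, and Hong [16] construct open families in every dimension $d\ge4$ on which it is only linear. The closest positive results are due to Gu [11, 12]. They give doubly exponential convergence on quadratics, from almost every starting point, when exact steepest descent steps or Ritz steps are reused sufficiently often. Those methods read spectral information to unlimited precision. The same is true of limited memory steepest descent [10] and of constructions from scalar moments [25]. Our Proposition 13 is a short variation on the latter ideas.

Other superlinear methods change the search direction. Restarted conjugate gradients converge $d$-step quadratically [7]. Greedy quasi-Newton methods attain $\exp(-\Omega(t^2/(d\kappa)))$, where $\kappa$ is the condition number [22]. The rate $\exp(-\Omega(t^2/d))$ is known locally [18] and globally [15], and [15] obtains a doubly exponential rate from exact eigenpairs. These quasi-Newton results are nonasymptotic, and the methods store a matrix and query the Hessian.

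Work on communication and binary oracles restricts access to the gradient itself [4, 17, 23]. In our model the direction is the exact gradient, and only the information used to choose its coefficient is restricted.

Three earlier ideas inform the construction. Placing the next polynomial root at the largest residual component is the principle of Leja iteration [20]. The balanced pair is a controlled version of Akaike's zigzag [2], which was used to extract spectral information in [8]. Contracting the range of a coarse sensor as the state settles is the zooming technique of quantized control [5].

We know of no earlier superlinear guarantee in general dimension for a step size rule with finitely many bits per iteration, and no earlier matching lower bound. No convergence claim of [13] is used below.

## 3 Preliminaries and Notation

Norms are Euclidean and logarithms have base two. We write $g_t=\nabla f(x_t)$ and $e_t=x_t-x^*$. We rescale $f$ so that the given upper curvature bound is $1$. The given lower bound is $\mu\in(0,1)$, and $\kappa=1/\mu$. Neither bound needs to be tight.

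### 3.1 Problem Setting and Assumptions

**Assumption 1 (Nondegenerate Minimizer).** The function $f:\mathbb R^d\to\mathbb R$ is differentiable, and

$$\nabla f(x)=A(x-x^*)+O(\|x-x^*\|^2)\qquad\text{as }x\to x^*,$$

where $A$ is symmetric with spectrum in $[\mu,1]$. Its distinct eigenvalues are $\lambda_1<\dots<\lambda_r$.

A Lipschitz Hessian near $x^*$ gives this expansion. The next assumption is needed only for global statements.

**Assumption 2 (Global Curvature Bounds).** The function $f$ is $\mu$ strongly convex and has a $1$-Lipschitz gradient.

**Definition 3 (Finite Feedback).** A *$b$-bit rule* is an iteration

$$x_{t+1}=x_t-\sum_{s=0}^tP_{t,s}\,g_s,$$

where the matrices $P_{t,s}$ are measurable functions of a random seed and of messages $m_0,\dots,m_t\in\{0,1\}^b$. The messages may depend arbitrarily on $f$, the run, and the seed. The rule is *scalar* if every $P_{t,s}$ is a multiple of the identity.

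Scalar rules include gradient descent and momentum methods with adaptively chosen coefficients.

### 3.2 Algorithmic Quantities

A *step at $z$* is the update $x_{t+1}=x_t-g_t/z$. Its *answer* is $+1$ if $\langle g_{t+1},g_t\rangle<0$, and $-1$ otherwise. On a quadratic,

$$\langle g_{t+1},g_t\rangle=\|g_t\|^2(1-R/z),\qquad R=\frac{\langle g_t,Ag_t\rangle}{\|g_t\|^2}.\tag{1}$$

The answer therefore reports whether the Rayleigh quotient $R$ lies to the right of $z$.

The seed $\omega$ is uniform on $(\mu/2,\mu)$. Set

$$I_0=[\omega,\omega+1],\qquad \zeta_1=\omega+2,\qquad\zeta_2=\omega+4.$$

The *cells of depth $k$* are the $2^k$ equal subintervals of $I_0$. A *bisection step of depth $k$* acts on a cell of depth $k-1$. It takes a step at the midpoint, and keeps the right half if the answer is $+1$ and the left half otherwise.

The *balance point* of $a,a'\in I_0$ is the weighted mean

$$\beta(a,a';\zeta)=\frac{a(\zeta-a)+a'(\zeta-a')}{(\zeta-a)+(\zeta-a')}.$$

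With $S=a+a'$ and $Q=a^2+a'^2$, the two values $\beta_k=\beta(a,a';\zeta_k)$ determine the pair through

$$(\zeta_k+\beta_k)S-Q=2\zeta_k\beta_k\quad(k=1,2),\qquad \{a,a'\}=\Big\{\tfrac12\big(S\pm\sqrt{\max\{2Q-S^2,0\}}\big)\Big\}.\tag{2}$$

The linear system has determinant at least $1$ for all $\beta_1,\beta_2\in I_0$.

For the analysis we use the *linear model* $\bar g_{t+1}=(I-A/z_t)\bar g_t$. Let $w_i$ be the squared norm of the projection of $\bar g_t$ onto the eigenspace of $\lambda_i$. We call $u_i=\log w_i$ the *level* of $\lambda_i$ and put

$$U=\max_i u_i,\qquad R=\sum_i\lambda_iw_i\Big/\sum_iw_i.$$

A level equal to $-\infty$ stays there, and statements about changes concern finite levels. Given a precision $p$, an answer is *accurate* for the model if $\bar g_t\neq0$ and the answer equals $\operatorname{sign}(R-z)$ whenever $|R-z|>2^{-10p}$.

## 4 The BASE Optimizer

BASE runs in stages of increasing precision $p$. A stage learns the relevant eigenvalues to about $p$ digits and takes $p$ steps at each estimate. It also uses a much smaller precision $n$, and a list $\mathcal L$ of cells of depth $n$.

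There are three subroutines. Locate finds the cell of a nearly largest component. Descend either measures that eigenvalue precisely or lowers its component until a second one appears. Balance measures a pair without lowering either component quickly. All steps advance the same trajectory, and none is undone.

**Locate.**

1. Repeat $n$ times: take $n^3$ steps at $\zeta_1$, then $n$ bisection steps starting from $I_0$.
2. Return a most frequent final cell, and add it to $\mathcal L$ if it is not already listed.

**Descend.**

1. Set $I\leftarrow$ Locate and $J\leftarrow I$.
2. Repeat $\lceil2p/n^4\rceil$ times: apply a block of $n^4$ bisection steps to $J$, then set $I'\leftarrow$ Locate. If $I'\ne I$, return the pair $(I,I')$.
3. Return the midpoint of $J$.

**Balance$(I,I',\zeta)$.** A *probe at $z$* is a step at $z$ clipped to $I_0$, whose answer is stored as $\sigma$, followed by a step at $\zeta$.

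1. Set $m\leftarrow\beta(\operatorname{mid}I,\operatorname{mid}I';\zeta)$, $\delta\leftarrow n^{-1/4}$, and $\sigma\leftarrow+1$.
2. While $\delta>2^{-p}$, make the following pass.
   - *Relay:* make 40 probes ($p$ probes in the first pass), each at $m+2\sigma\delta$ with the latest $\sigma$.
   - *Hold:* make 15 probes at $m$.
   - Set $m\leftarrow m+\sigma\delta/4$, then $\delta\leftarrow3\delta/4$.
3. Return $m$ clipped to $I_0$.

**Algorithm 1** Binary Alignment Spectral Elimination (BASE)

**Inputs:** $x_0$, $d$, $\mu$, and the seed $\omega$.

For stages $\nu=1,2,\dots$, set $p=p_\nu=\lceil(5/4)^\nu\rceil$, $n=\lceil p^{1/20}\rceil$, and $\mathcal L=\emptyset$. Repeat the following *round* until the number of completed rounds in the stage is at least $2\min\{|\mathcal L|,d\}$, testing after each round.

1. Call Descend. If it returns a pair, call it once more.
2. If the last call returned a number, take $p$ steps at that number and end the round.
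3. Otherwise let $(I,I')$ be the last pair. For every other cell of $\mathcal L$, take $\lceil p/\sqrt n\rceil$ steps at its midpoint.
4. Call Balance$(I,I',\zeta_1)$ and then Balance$(I,I',\zeta_2)$. Insert the results into (2).
5. Clip the smaller estimate to the left cell of the pair and the larger to the right cell. Take $p$ steps at each.

Every step is at some $z\in[\mu/2,5]$. For large $p$, a round has at most $600p$ steps whatever the answers are (Appendix A).

## 5 Theoretical Results

We begin with the subroutines, then give the convergence theorem and the matching lower bound. The proofs are in Appendix B.

### 5.1 Accuracy of the Geometric Components

**Lemma 4 (Generic seed).** *For almost every $\omega$ the following hold.*

*(a) There is $\gamma>0$ with $|\lambda_i-\omega-j2^{-k}|\ge\gamma4^{-k}$ for all $i$, all $j\in\mathbb Z$, and all $k\ge0$.*

*(b) No point $\beta(\lambda_i,\lambda_j;\zeta_k)$ with $i\ne j$ is an eigenvalue.*

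Fix such a seed. Lemmas 5–7 and Propositions 8–9 hold for all sufficiently large $p$. Thresholds and implied constants may depend on $f,d,\mu,\omega$, but not on the starting vector or the answers. Distinct eigenvalues then lie in distinct cells of depth $n$, which we call *their cells*.

**Lemma 5 (Locating a leading component).** *Locate changes every level by $O(n^4)$, whatever the answers are. With accurate answers it returns the cell of an eigenvalue $\lambda_i$ such that $u_i\ge U-O(n^4)$ throughout the call.*

**Lemma 6 (Measurement or pairing).** *Run Descend with accurate answers. Let $M\in[0,\infty]$ be the initial gap between the two highest levels, and let $I$ be the cell of $\lambda_i$.*

*(a) If it returns a number $z$, then $|z-\lambda_i|\le2^{-p}$, and finally $u_i\ge U-O(n^4)$.*

*(b) If it returns the cells of $\lambda_i$ and $\lambda_j$, then finally*

$$u_i,u_j\ge U-O\big(n^4\min\{p,\sqrt{M+p}\}\big).$$

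**Lemma 7 (Measuring a balanced pair).** *Let $I,I'$ be the cells of distinct eigenvalues $\lambda_i,\lambda_j$. Balance changes every level by $O(p)$, whatever the answers are. Suppose the answers are accurate and initially*

$$|u_i-u_j|\le pn^{-1/3},\qquad u_l\le \max\{u_i,u_j\}-pn^{1/5}\quad(l\ne i,j).$$

*Then the output is within $2^{-p}$ of $\beta(\lambda_i,\lambda_j;\zeta)$, and finally $|u_i-u_j|=O(1)$.*

**Proposition 8 (One stage of the linear model).** *A stage with accurate answers multiplies $\|\bar g\|$ by at most $2^{-p^2+O(p)}$.*

### 5.2 Superlinear Convergence from Alignment Signs

Put $K=1200\,d\log(4\kappa)$. If an iterate equals $x^*$, all later ones do, and we read $\log(1/0)$ as $+\infty$.

**Proposition 9 (One stage on the objective).** *Under Assumption 1, suppose a stage starts with error $2^{-D}$, where $D\ge20Kp$, and does not reach $x^*$ exactly. Then it has at most $1200rp$ steps and ends with error $2^{-D'}$, where*

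$$D'\ge D+\tfrac23\min\{D,p^2\}.$$

**Theorem 10 (Superlinear rate from one bit).** *Let Assumption 1 hold. For almost every seed there is a neighborhood of $x^*$ from every point of which BASE satisfies*

$$\liminf_{t\to\infty}\frac{\log(1/\|x_t-x^*\|)}{t^2}\ \ge\ \frac1{(6000\,r)^2}.\tag{3}$$

*If $f$ is quadratic, (3) holds from every starting point.*

The rule does not know $r$, and the condition number does not appear in (3). For global convergence, define a *warm-up* to be $\lceil21\kappa Kp_\nu\rceil$ steps at $z=1$, placed before stage $\nu$.

**Corollary 11 (Global convergence).** *Let Assumptions 1 and 2 hold. For almost every seed and every $x_0$ the following are true.*

*(a) With a warm-up before every stage, the rule still uses only signs. It satisfies (3) with $6000r$ replaced by $Cd\kappa\log(4\kappa)$, where $C$ is absolute.*

*(b) If the warm-up is skipped whenever $\|\nabla f(x)\|\le\mu2^{-20Kp_\nu}$, then (3) holds as stated. This test adds $O(\log t)$ bits in the first $t$ steps.*

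### 5.3 Limits of Finite Feedback

**Theorem 12 (Lower bound for every signal).** *Fix a $b$-bit rule.*

*(a) Suppose the rule is scalar. Let $f(x)=\frac12\sum_{i=1}^d\lambda_ix_i^2$, and let $x_0$ have no zero coordinate. For almost every $(\lambda_1,\dots,\lambda_d)\in[\mu,1]^d$, almost surely and for all message sequences,*

$$\limsup_{t\to\infty}\frac{\log(1/\|x_t\|)}{t^2}\le\frac b{d^2}.$$

*(b) Allow arbitrary matrices. Fix $x_0\ne0$ and a positive definite $A_0$, and let $f(x)=\frac\lambda2\langle x,A_0x\rangle$. For almost every $\lambda\in[\mu,1]$, the same conclusion holds with $b$ in place of $b/d^2$.*

BASE is a scalar one-bit rule. On almost every quadratic, its number of steps to accuracy $\varepsilon$ therefore lies between

$$(1-o(1))\,d\sqrt{\log(1/\varepsilon)}\qquad\text{and}\qquad(6000+o(1))\,d\sqrt{\log(1/\varepsilon)}.$$

The first bound applies to every other scalar one-bit rule as well.

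Quadratic contraction over any fixed number of steps makes $\log(1/\|e_t\|)$ grow exponentially. Part (b) rules this out for finite feedback, even with block or full matrices. Real valued feedback permits it with scalar steps. Let

$$H_t=\frac{\langle x_{t+1}-x_t,\,g_{t+1}-g_t\rangle}{\|x_{t+1}-x_t\|^2},\qquad c_t=\frac{\langle g_{t+1},g_t\rangle}{\|g_{t+1}\|\,\|g_t\|}$$

be the two raw signals of [13], without stabilizers.

**Proposition 13 (Unquantized signals).** *There is a gradient descent rule that observes only $H_t$ and $c_t$ and, under Assumption 1, locally satisfies $\|e_{4d(k+1)}\|=O(\|e_{4dk}\|^2)$.*

## 6 Implementation Details

A step of BASE needs one gradient, one inner product, and one vector update. The only stored vectors are the iterate and two successive gradients. The controller keeps $O(d+n)$ scalars, and its largest algebraic task is the $2\times2$ system (2).

The analysis assumes exact arithmetic. The constants were chosen to keep the proof short, and we make no empirical claims.

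## 7 Discussion and Future Work

The results distinguish three regimes of step size adaptation.

| Feedback per step | Steps to accuracy $\varepsilon$ |
|---|---|
| None | $\Theta(\sqrt\kappa\log(1/\varepsilon))$ in the worst case on quadratics, for $\kappa\ge2$ [24] |
| The alignment sign, or the best possible bit | $\Theta(d\sqrt{\log(1/\varepsilon)})$ |
| Exact cosine and secant curvature | $O(d\log\log(1/\varepsilon))$ |

The guarantee for BASE is asymptotic. Its onset depends on the spectral gaps and the seed, and can be very late. Convergence is R-superlinear, meaning $\|e_t\|^{1/t}\to0$, and individual steps may increase the error. BASE shows what the signal can achieve but is not proposed as a practical optimizer.

Three questions remain. One is whether a bound of the same order holds uniformly in the spectral gaps. Another is whether signs alone give the global rate without the factor $\kappa\log(4\kappa)$. The third is whether matrix steps with finite feedback can improve the factor $d$ on generic dense Hessians.

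## A Algorithmic Details and Step Counts

These counts hold for arbitrary answers once $p$ is large in terms of $d$. Note that $n^4=O(p^{1/5})$.

Locate takes $n^4+n^2$ steps. Descend takes $4p+o(p)\le5p$ steps, reaches depth at most $3p$, and adds at most two cells to $\mathcal L$. A stage has at most $2d$ rounds, so $|\mathcal L|\le8d$ and line 3 of Algorithm 1 takes at most $p$ steps.

Balance makes at most $p/\log(4/3)+1$ passes. The first has $2p+30$ steps and each later pass has 110, for a total of at most $270p$.

A round therefore has at most $10p+p+540p+2p\le600p$ steps, and a stage has at most $1200dp$. Each of the finitely many earlier stages also has a length bounded independently of the answers.

## B Proofs of Theoretical Results

### A. The seed and three elementary facts

*Proof of Lemma 4.* The set of seeds for which some $\lambda_i-\omega$ is within $4^{-k}$ of $2^{-k}\mathbb Z$ has measure $O(2^{-k})$. By the Borel–Cantelli lemma, almost every seed lies in only finitely many of these sets. Removing the countably many seeds for which some $\lambda_i-\omega$ is dyadic gives (a).

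For (b), put $S=\lambda_i+\lambda_j$. Then

$$\beta(\lambda_i,\lambda_j;\zeta)=\frac S2-\frac{(\lambda_i-\lambda_j)^2}{2(2\zeta-S)}$$

is strictly increasing in $\zeta$, so only finitely many seeds fail. ∎

We use the following facts repeatedly.

**(F1)** A step at $z$ changes $u_i$ by $2\log|z-\lambda_i|-2\log z$. Hence no step raises a level by more than $O(1)$. A step at distance $\Omega(1)$ from $\lambda_i$ changes $u_i$ by $O(1)$. A step within $O(2^{-k})$ of $\lambda_i$ lowers $u_i$ by at least $2k-O(1)$.

**(F2)** A bisection step of depth $k$ changes every level by $O(k)$. This follows from (F1) and Lemma 4(a).

**(F3)** There is a constant $C_0$ with the following property. Suppose $k\le3p$, the current cell contains $\lambda_i$, and $u_i$ exceeds every other level by at least $2k+C_0$. Then an accurate bisection step of depth $k$ keeps $\lambda_i$.

To see (F3), choose $C_0$ so that $|R-\lambda_i|\le r2^{-2k-C_0}\le\gamma4^{-k}/2$. By Lemma 4(a), $R$ lies on the same side of the midpoint as $\lambda_i$, at distance at least $\gamma4^{-k}/2>2^{-10p}$.

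### B. Proofs for Locate and Descend

*Proof of Lemma 5.* By (F2), each run of $n$ bisection steps changes a level by $O(n^2)$. The $n^4$ steps at $\zeta_1$ change it by $O(n^4)$. This proves the first claim.

If $\lambda_i<\lambda_j$, a step at $\zeta_1$ increases $u_i-u_j$ by a fixed positive amount. Between the starts of successive bisection runs, this difference therefore increases by $\Omega(n^3)$. It lies in $[-n^{5/2},n^{5/2}]$ at the start of at most one run.

Thus in all but at most $r^2$ runs, one level initially exceeds all others by $n^{5/2}$. Call these runs good. In a good run the lead stays above $n^{5/2}-O(n^2)\ge2n+C_0$, so by (F3) the run ends in the cell of the leading eigenvalue.

Some cell occurs at least $(n-r^2)/r>r^2$ times. A most frequent cell therefore occurs in a good run. Its eigenvalue had the highest level at some time during the call, and all levels move by $O(n^4)$. ∎

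*Proof of Lemma 6.* Every step applied to $J$ is at a point of $I$. It lowers $u_i$ by at least $2n-O(1)$ and changes the other levels by $O(1)$. The $O(p/n^4)$ calls to Locate change each level by $O(p)$ in total. In particular,

$$u_l\text{ varies by }O(p)\text{ during Descend, for each }l\neq i.\tag{4}$$

(a) The last Locate returned $I$, so finally $u_i\ge U-O(n^4)$. Suppose $J$ loses $\lambda_i$ at a depth $k\le p$. By (F3), just before this step some $l\ne i$ has $u_l\ge u_i-2p-C_0$. At least $p$ further steps are applied to $J$. By (4), at the end

$$u_l-u_i\ge2np-O(p),$$

which is a contradiction. Hence the final $J$ lies inside the cell of depth $p$ containing $\lambda_i$.

(b) Lemma 5 gives the bound for $u_j$. Let $k\le3p$ be the greatest depth reached at which $J$ contains $\lambda_i$.

Every step applied to $J$ is at distance at least $\gamma4^{-k-1}$ from $\lambda_i$. For depths up to $k+1$ this is Lemma 4(a). Any later step lies in a cell of depth $k+1$ that misses $\lambda_i$, and Lemma 4(a) applies to the endpoints of that cell. So the last block lowers $u_i$ by $O(n^4k)$.

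Before that block, Locate returned $I$, so $u_i\ge U-O(n^4)$. During the block $U$ rises by at most $O(n^4)$, and the last Locate changes all levels by $O(n^4)$. Thus finally

$$u_i\ge U-O(n^4k).$$

It remains to prove $k=O(\sqrt{M+p})$. We may assume $M<\infty$ and $k>n^4+n$. The steps of depths $n+1,\dots,k-n^4$ precede the last block, and the step of depth $s$ is within $2^{-s}$ of $\lambda_i$. Up to the start of the last block, the net decrease of $u_i$ is therefore at least

$$\sum_{s=n+1}^{k-n^4}\big(2s-O(1)\big)-O(p)\ \ge\ (k-n^4)^2-O(p).$$

Initially some $l\ne i$ has $u_l\ge u_i-M$. At the start of the last block, $u_i\ge u_l-O(n^4)$. By (4) the same decrease is at most $M+O(p)$. Since $n^4=O(\sqrt p)$, the bound on $k$ follows. ∎

### C. Proof for Balance

*Proof of Lemma 7.* Assume $\lambda_i<\lambda_j$. Write $\beta=\beta(\lambda_i,\lambda_j;\zeta)$ and $\delta_0=n^{-1/4}$.

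Initially $|m-\beta|=O(2^{-n})\le\delta_0$, and $m$ moves by at most $\delta_0$ in total. So all probes lie within $4\delta_0=o(1)$ of $\beta$, whatever the answers are. Clipping is inactive. By Lemma 4(b), every step stays at distance $\Omega(1)$ from the spectrum, and (F1) gives the first claim.

*Step 1: reduction to a scalar recurrence.* On $(\lambda_i,\lambda_j)$ define the increasing function

$$\chi(z)=\log\frac{z-\lambda_i}{\lambda_j-z}.$$

The quotient $R_2=(\lambda_iw_i+\lambda_jw_j)/(w_i+w_j)$ satisfies $\chi(R_2)=u_j-u_i$. The definition of $\beta$ gives $\chi(\beta)=\log\frac{\zeta-\lambda_j}{\zeta-\lambda_i}$. By (F1), a probe at $z$ therefore changes $u_j-u_i$ by exactly $-2(\chi(z)-\chi(\beta))$. Set

$$Y=\frac{u_j-u_i-\chi(\beta)}{\chi'(\beta)},\qquad\varphi(z)=\frac{\chi(z)-\chi(\beta)}{\chi'(\beta)}.$$

At every probe, $\varphi(z)$ equals $z-\beta$ times a factor in $[0.99,1.01]$.

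The other levels remain at least $pn^{1/5}-O(p)$ below $\max\{u_i,u_j\}$, so $|R-R_2|\le2^{-10p}$. An accurate answer can differ from $\operatorname{sign}(R_2-z)$ only when $|R_2-z|\le2\cdot2^{-10p}$. In that case $|Y-\varphi(z)|=O(2^{-10p})\le0.01\delta$. A probe at $z$ consequently acts as follows:

$$\sigma=\operatorname{sign}\big(Y-\varphi(z)\big)\ \text{ unless }|Y-\varphi(z)|\le0.01\delta,\qquad Y_{\rm new}=Y-2\varphi(z).\tag{5}$$

We show by induction that $|m-\beta|\le\delta$ and $|Y|\le56\delta$ after every pass. Before the first pass, $|m-\beta|\le\delta_0$ and $|Y|=O(pn^{-1/3})=o(p\delta_0)$.

*Step 2: the relay.* A probe at $z=m+2\sigma\delta$ has $\sigma\varphi(z)\in[0.99\delta,3.03\delta]$. In particular the first relay probe increases $|Y|$ by at most $7\delta$.

Suppose a relay probe at $z$ has just left the value $Y$. The quantity tested in (5) was then $Y+\varphi(z)$. If $|Y|>4\delta$, the stored answer is $\operatorname{sign}Y$, and the next relay probe moves $Y$ in the direction of zero by an amount in $[1.98\delta,6.06\delta]$. If $|Y|\le4\delta$, the next relay probe leaves $|Y|\le11\delta$. So every relay probe after the first satisfies

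$$|Y_{\rm new}|\le\max\{|Y|-1.9\delta,\ 11\delta\}.$$

The relay therefore ends with $|Y|\le11\delta$. In the first pass this follows from $|Y|=o(p\delta_0)$. In later passes it follows from $56+7-39\cdot1.9<11$.

*Step 3: the hold.* Let $Y_0$ be the value after the relay. The last answer of the hold tests $Y_0-29\varphi(m)$. If that answer is $+1$, then $29\varphi(m)\le11.01\delta$, so $m-\beta\le\delta/2$. Hence $\beta\in[m-\delta/2,m+\delta]$, an interval with center $m+\delta/4$ and radius $3\delta/4$. The answer $-1$ is symmetric. After the hold,

$$|Y|\le11\delta+30\cdot1.01\delta\le56\cdot\tfrac34\delta.$$

This completes the induction. On exit $\delta\le2^{-p}$, which gives both conclusions. ∎

### D. Proof of the stage estimate

*Proof of Proposition 8.* By Lemma 5, every listed cell is the cell of an eigenvalue. Say that a round *eliminates* a listed eigenvalue $\lambda_i$ if two things happen in it: at some time $u_i\ge U-O(p)$, and line 2 or line 5 takes $p$ steps within $O(2^{-p})$ of $\lambda_i$.

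*Step 1: each round eliminates an eigenvalue or exposes a new one.* If Descend returns a number, Lemma 6(a) shows that the round eliminates an eigenvalue.

Otherwise both calls return pairs. After the first, Lemma 6(b) gives $M=O(n^4p)$. Let the second return the cells of $\lambda_i,\lambda_j$, and let $U_*$ be the highest level at that time. Applying Lemma 6(b) again gives

$$u_i,u_j\ge U_*-O(n^6\sqrt p)=U_*-O(p^{4/5}).$$

Line 3 lowers every other listed level by at least $2p\sqrt n-O(p)$. It changes $u_i$, $u_j$, and all unlisted levels by $O(p/\sqrt n)$. There are two cases.

Suppose every unlisted level was at most $U_*-pn^{1/4}$ before line 3. Then the hypotheses of Lemma 7 hold for the first call to Balance. By the conclusions of that lemma, they also hold for the second. Both balance points are thus known to within $2^{-p}$. The map (2) is smooth near the true balance points, because there $2Q-S^2=(\lambda_i-\lambda_j)^2>0$. The two estimates have error $O(2^{-p})$, and clipping cannot increase it. The round eliminates $\lambda_i$ and $\lambda_j$.

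Suppose instead that some unlisted level exceeded $U_*-pn^{1/4}$. Call the round *spoiled*. By Lemma 7 and the clipping in line 5, this level changes by only $O(p)$ in the rest of the round. Every listed level ends below $U_*-p\sqrt n$. For $\lambda_i,\lambda_j$ this follows from the $p$ steps inside their cells, and for the others it follows from line 3. If there is a next round, Lemma 5 shows that its first Locate adds a new cell.

*Step 2: counting rounds.* Let $\ell\le r$ be the final size of $\mathcal L$. The stage has at least $2\ell$ rounds. The list has at least two cells at the end of a spoiled round, and it grows after every spoiled round except possibly the last round of the stage. So at most $\ell-1$ rounds are spoiled. At least $\ell+1$ rounds eliminate a listed eigenvalue, and some $\lambda_i$ is therefore eliminated in two different rounds.

Let $U_0$ be the highest level at the start of the stage. The stage has $O(p)$ steps. By (F1), after the first elimination we have $u_i\le U_0-2p^2+O(p)$ for the rest of the stage. During the second of the two rounds, at some time $U\le u_i+O(p)$. The remaining steps raise $U$ by at most $O(p)$. Hence the final highest level is at most $U_0-2p^2+O(p)$. Since $2^U\le\|\bar g\|^2\le r2^U$, the proposition follows. ∎

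### E. Proofs of local and global convergence

*Proof of Proposition 9.* Number the times of the stage from $0$, and put $B=2^{Kp}=(4\kappa)^{1200dp}$. We have $\|I-A/z\|\le2\kappa$ for every step. In a small ball around $x^*$, a step therefore multiplies the error by at most $4\kappa$. By induction, the iterates remain in this ball and satisfy

$$\|e_t\|\le B\|e_s\|\quad(s\le t),\qquad\|e_t\|\le B^{-19}.$$

*Step 1: comparison with a linear model.* Fix a time $s$ in the stage. Using the steps of the actual run, define $\bar e_s=e_s$, $\bar e_{t+1}=(I-A/z_t)\bar e_t$, and $\bar g_t=A\bar e_t$. Each step has a nonlinear remainder of size $O(B^2\|e_s\|^2)$. Summing the propagated remainders gives

$$\|e_t-\bar e_t\|+\|g_t-\bar g_t\|=O(B^3\|e_s\|^2).\tag{6}$$

Suppose that

$$\|\bar e_t\|\ge B^4\|e_s\|^2.\tag{7}$$

Then (1) and (6) give $\langle g_{t+1},g_t\rangle=\|\bar g_t\|^2\big(1-R/z_t+O(1/B)\big)$. Since $1/B=o(2^{-10p})$, the answer at time $t$ is accurate for this model.

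*Step 2: length of the stage.* Take $s$ to be the start of any call to Locate. By the first claim of Lemma 5, $\|\bar e_t\|\ge2^{-O(n^4)}\|e_s\|$ throughout the call. Since $B^4\|e_s\|\le B^{-15}$, condition (7) holds. So every call returns the cell of an eigenvalue. It follows that $|\mathcal L|\le r$, and the stage has at most $2r$ rounds and $1200rp$ steps.

*Step 3: progress.* Now take $s=0$. If (7) holds throughout the stage, Proposition 8 applies to the model. If (7) fails at some time, the final model error is at most $B^5\|e_0\|^2$. In either case, (6) gives

$$\|e_{\rm end}\|\le2^{-p^2+O(p)}\|e_0\|+2B^5\|e_0\|^2.$$

Since $B^5\|e_0\|\le2^{-3D/4}$, the claim follows for large $p$. ∎

*Proof of Theorem 10.* We may assume the run never reaches $x^*$ exactly. Choose $\nu_0$ so that, for all $\nu\ge\nu_0$, Proposition 9 applies, $p_\nu\ge20K$, and $p_{\nu+1}^2\le1.6p_\nu^2$. Let $2^{-D_\nu}$ be the error at the start of stage $\nu$. The stages before $\nu_0$ have bounded total length, so a sufficiently small initial error ensures $D_{\nu_0}\ge20Kp_{\nu_0}$.

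If $D_\nu\ge20Kp_\nu$, Proposition 9 gives

$$D_{\nu+1}\ge\tfrac53\cdot20Kp_\nu\ge20Kp_{\nu+1},\qquad\frac{D_{\nu+1}}{p_{\nu+1}^2}\ge\frac{25}{24}\min\Big\{\frac{D_\nu}{p_\nu^2},1\Big\}.$$

The hypothesis thus persists, and eventually $D_\nu\ge p_\nu^2$. For a time $t$ in such a stage,

$$\log(1/\|e_t\|)\ge p_\nu^2-Kp_\nu,\qquad t\le O(1)+1200r\sum_{j\le\nu}p_j=(6000+o(1))\,rp_\nu.$$

This proves (3). On a quadratic, multiplying $e_0$ by a positive constant changes no answer and scales all errors equally. Every starting point is therefore covered. ∎

*Proof of Corollary 11.* Under Assumption 2, any step multiplies the error by at most $1+2\kappa\le4\kappa$. A step at $1$ multiplies it by at most $1-\mu\le2^{-\mu}$. Measure $D_\nu$ after the warm-up, if there is one.

(a) For large $\nu$,

$$D_{\nu+1}\ge D_\nu-Kp_\nu+21Kp_{\nu+1}\ge D_\nu+20Kp_{\nu+1}.$$

Hence $D_\nu\ge20Kp_\nu$ for some $\nu\ge\nu_0$. The preceding induction then applies, since warm-ups only reduce the error. The time through stage $\nu$ is at most an absolute multiple of $\kappa Kp_\nu$, plus a constant.

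(b) If a warm-up is skipped at some $\nu\ge\nu_0$, strong convexity gives $D_\nu\ge20Kp_\nu$. If none is skipped, the argument for (a) gives the same inequality eventually. In both cases the induction starts. Proposition 9 then shows that the error before the test at stage $\nu$ is eventually at most $2^{-p_\nu^2}$. Since $\|g\|\le\|e\|$, all but finitely many warm-ups are skipped, and (3) follows. ∎

### F. Proof of the lower bound

We use Pólya's inequality [19]; see also [1]. If $q$ is a real monic polynomial of degree $k\ge1$ and $\eta>0$, then

$$\operatorname{meas}\{\lambda\in\mathbb R:|q(\lambda)|\le\eta\}\le4(\eta/2)^{1/k}\le4\eta^{1/k}.\tag{8}$$

*Proof of Theorem 12.* (a) Fix the seed. By induction, $x_t=\pi(A)x_0$ for a polynomial $\pi$ of degree at most $t$ with $\pi(0)=1$. This polynomial is determined by the first $t$ messages. It therefore belongs to a family of at most $2^{bt}$ polynomials that does not depend on $A$.

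The tuples with distinct entries are covered by countably many boxes $J_1\times\dots\times J_d$, where the $J_i\subset[\mu,1]$ are pairwise disjoint compact intervals. Fix one box. Choose $\rho\in(0,1)$ so that the complex $\rho$-neighborhoods $N_i$ of the $J_i$ are disjoint, and put $\tau=\rho/(1+\rho)$.

Write $\pi(\lambda)=\prod_z(1-\lambda/z)$ over its complex roots, with multiplicity. Let $k_i$ roots lie in $N_i$, so that $\sum_ik_i\le t$. For $\lambda\in J_i$,

$$|1-\lambda/z|\ge\tau\quad(z\notin N_i),\qquad|1-\lambda/z|\ge\tau|\lambda-\operatorname{Re}z|\quad(z\in N_i).$$

Thus $|\pi|\ge\tau^t|q_i|$ on $J_i$, for a real monic polynomial $q_i$ of degree $k_i$.

Fix $\theta>b/d^2$ and put $\eta=\tau^{-t}2^{-\theta t^2}$, which is below $1$ for large $t$. Consider the tuples in the box with

$$\max_i|\pi(\lambda_i)|\le2^{-\theta t^2}.$$

There are none if some $k_i=0$. Otherwise $\sum_i1/k_i\ge d^2/t$ by Cauchy–Schwarz, and (8) bounds their measure by

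$$4^d\eta^{\sum_i1/k_i}\le4^d\eta^{d^2/t}=4^d\tau^{-d^2}2^{-\theta d^2t}.$$

After multiplication by $2^{bt}$, this bound is still summable in $t$. By Borel–Cantelli, almost every tuple satisfies $\max_i|\pi(\lambda_i)|>2^{-\theta t^2}$ for all large $t$ and all polynomials available at time $t$. Moreover,

$$\|x_t\|\ge\min_i|x_{0,i}|\cdot\max_i|\pi(\lambda_i)|.$$

Take the union over the boxes and let $\theta$ decrease to $b/d^2$ along a sequence. The exceptional set is jointly measurable in the tuple and the seed, so Fubini's theorem gives the statement for a random seed.

(b) For a fixed seed and fixed messages, $\langle x_t,x_0\rangle/\|x_0\|^2$ is a polynomial in $\lambda$ of degree at most $t$ with value $1$ at $0$. Its absolute value is at most $\|x_t\|/\|x_0\|$. Apply the preceding argument with a single interval. ∎

### G. Proof for unquantized signals

*Proof of Proposition 13.* A cycle begins with $d$ steps at $z=2$. Put $W=I-A/2$ and $v=g_0/\|g_0\|$. Then $g_s=W^sg_0+O(\|e_0\|^2)$ for $s\le d$. Near $x^*$ the cosines are positive, and

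$$\frac{\langle g_{s+1},g_s\rangle}{\|g_s\|^2}=1-\frac{H_s}2,\qquad\frac{\|g_{s+1}\|}{\|g_s\|}=\frac{1-H_s/2}{c_s}.$$

The signals therefore determine $y_{2s}=\|g_s\|^2/\|g_0\|^2$ and $y_{2s+1}=\langle g_{s+1},g_s\rangle/\|g_0\|^2$. These numbers satisfy $y_k=\langle v,W^kv\rangle+O(\|e_0\|)$ for $0\le k\le2d$.

For $z\in[\mu,1]^d$, expand

$$\pi_z(\lambda)=\prod_{i=1}^d(1-\lambda/z_i)=\sum_{k=0}^da_k(z)(1-\lambda/2)^k.$$

The coefficients are continuous and bounded. Choose $z$ to minimize

$$\sum_{k,l}a_k(z)a_l(z)y_{k+l}=\|\pi_z(A)v\|^2+O(\|e_0\|).$$

Taking $z$ to be the spectrum makes $\pi_z(A)=0$. Hence the minimizer has $\|\pi_z(A)v\|=O(\|e_0\|^{1/2})$.

Finish the cycle with steps at $z_1,\dots,z_d$. Then

$$g_{2d}=W^d\pi_z(A)g_0+O(\|e_0\|^2),$$

so $\|e_{2d}\|=O(\|e_0\|^{3/2})$. Two cycles give the exponent $9/4\ge2$. ∎
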